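\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\U}{\mathbf U}
\newcommand{\N}{\mathbf N}
\newcommand{\B}{\mathbf B}
\newcommand{\Id}{\mathbf I}
\newcommand{\Sg}{\boldsymbol\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Disentanglement Fails Without Information Collapse\\
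in Near-Optimal $\lambda\beta$-VAEs with Many Bounded Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\lambda\beta$-VAE adds a squared reconstruction penalty to the $\beta$-VAE, so that the latent code stays informative and disentanglement scores do not vanish. We prove a limit on this remedy when the encoder and decoder means are unrestricted. Our data are a noiseless orthogonal mixture of $s$ independent, bounded factors with bounded densities, and $\beta>1$ and $\lambda>0$ are fixed as $s\to\infty$. The Gaussian encoder has any width, and its covariance is either diagonal and input-dependent or full and constant. We show that every model whose population objective is within $o(\sqrt s)$ of the infimum has only $o(s)$ active latents. On sampled latents, its SAP score, its binned MIG and its binned $I_m$ per factor all tend to zero. Yet for $\lambda$ above an explicit threshold, the same models retain $\Omega(s)$ nats about the factors. In that regime the scale $\sqrt s$ is optimal up to a factor $\sqrt{\log s}$: we construct a model with SAP bounded away from zero and excess objective $O(\sqrt{s\log s})$.
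\end{abstract}

\section{Introduction}

A disentangled representation assigns separate latent coordinates to separate generative factors. The $\beta$-VAE \cite{higgins} seeks one by increasing the weight of the Kullback--Leibler (KL) term, but scores such as SAP \cite{kumar} and MIG \cite{chen} fall when that weight is large. Vu, Wan and Wei \cite{vu} trace the fall to a loss of information. In a linear-Gaussian model with learned decoder covariance, they show that the stationarity iteration sends the encoder to zero for $\beta>1$, and with it SAP, MIG and their score $I_m$. Their $\lambda\beta$-VAE adds a squared reconstruction error with weight $\lambda$, and in their experiments the scores recover.

They point out that an informative code need not be aligned with the factors, because unsupervised disentanglement is not identifiable in general. This leaves a natural strengthening open. Suppose that the data are an identifiable linear mixture and that $\lambda$ is large enough to prevent collapse. Does the objective then admit at least one nearly optimal model with non-degenerate scores?

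For unrestricted networks and many factors, we show that it does not, already for the uniform distribution on a box. The penalty does restore the information. However, every model close enough to the optimum has too few active coordinates to give more than a vanishing fraction of the factors a latent of their own.

The cause is a mismatch between two structures. The optimal lossy description of a bounded factor takes finitely many values. An active Gaussian latent that fits its prior carries a continuous parameter. We prove that reconciling the two on a constant fraction of $s$ coordinates costs at least order $\sqrt s$ nats. A quantizer stored in a single coordinate costs only $O(\log s)$.

\subsection*{Summary of Contributions}

All results concern the population objective, with fixed $\beta>1$ and $\lambda>0$, on the bounded orthogonal mixtures of Assumption~\ref{ass}.

\begin{itemize}
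\item \textbf{Restoration of Information:} We determine the optimal value up to $O(\log s)$. For $\lambda$ above an explicit threshold, every model with excess objective $o(s)$ retains $\Omega(s)$ nats (Theorem~\ref{thm:info}).
\item \textbf{Metric Degeneracy Without Collapse:} At every latent width, excess $o(\sqrt s)$ forces SAP, binned MIG and binned $I_m/s$ of the sampled latents to zero (Theorem~\ref{thm:main}). This covers the standard diagonal encoder, with no bound on its means or variances.
\item \textbf{A Polynomial Rate:} For a constant, possibly full, encoder covariance, which is the noise model analyzed in \cite{vu}, we bound the scores by a power of $(\text{excess}+\log s)/\sqrt s$ (Theorem~\ref{thm:rate}).
\item \textbf{A Nearly Matching Construction:} For $\lambda$ above the same threshold and at least $s+1$ latents, SAP can be kept bounded away from zero at excess $O(\sqrt{s\log s})$ (Theorem~\ref{thm:sharp}).
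\end{itemize}

\section{Related Work}

\paragraph{Collapse Thresholds.}
Besides \cite{vu}, collapse has been characterized for linear VAEs \cite{wang} and, in terms of local stability, for a broad class of VAEs with affine decoders \cite{doutsas}. These works locate the point at which information disappears. Our lower bound also applies on the informative side of that point.

\paragraph{Limits of Disentanglement.}
Locatello et al.\ \cite{locatello} construct entangled generative models that fit the data as well as a disentangled one. That result does not exclude a disentangled optimum of a given objective. Diagonal encoders favor decoders with orthogonal Jacobian columns \cite{rolinek,reizinger,simon}. This bias can point away from the factors when the mixing is not orthogonal \cite{stuhmer} or the data are suitably perturbed \cite{zietlow}. Our mixing is linear and orthogonal, and the factor directions are principal axes. The failure we prove therefore has a different cause, and it affects all near-minimizers.

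\paragraph{Active Latents.}
Dai et al.\ \cite[Theorem~5]{dai18} show that one latent and a complex decoder can memorize a finite sample. Our upper bound on the optimal value uses the same storage device. Dai and Wipf \cite{dai19} relate the number of active latents to the manifold dimension as the decoder variance vanishes. We fix the hyperparameters and let the dimension grow, and we prove that near-minimizers on $s$-dimensional data must have $o(s)$ active latents.

\paragraph{Source and Channel Coding.}
The rate-distortion and channel-coding readings of the VAE are well known \cite{alemi,yu}. So are the finiteness of optimal reproduction alphabets for bounded sources \cite{fix,rose}, the logarithmic redundancy of quantization \cite{zhang,yang}, and the conditions under which uncoded transmission is optimal \cite{gastpar}. We prove the uniform versions of the finiteness and redundancy statements that we need. The closest converse is due to Kochman, Ordentlich and Polyanskiy \cite{kochman}. They obtain a square-root penalty for uniform bits sent over a fixed binary symmetric channel with bandwidth expansion. A VAE chooses its own channel, including the number of coordinates and their noise levels for each input, and our argument is different from theirs. It borrows the area argument behind extrinsic information transfer curves \cite{ashikhmin}, the growth of information about a continuous parameter under repeated sampling \cite{clarke}, and the subadditivity of Gaussian rotation sensitivity \cite{kindler}. Our construction is a form of hybrid coding \cite{minero}.

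\section{Bounded-Factor Framework}

\subsection{Data and Model Classes}

We use the chain $\V\to\Y\to\X\to\hat\Y$ of \cite{vu}, with bounded factors and no observation noise.

\begin{assumption}\label{ass}
The factors $V_1,\dots,V_s$, $s\ge2$, are independent, take values in $[-1,1]$, and have densities bounded by $\bar p$. The observation is $\Y=\boldsymbol\Gamma\V$ for an orthogonal $s\times s$ matrix $\boldsymbol\Gamma$.
\end{assumption}

The factors may have different laws. Their variances $v_j$ lie in $[v_0,1]$, where $v_0=1/(12\bar p^2)$.

A \emph{model} consists of an encoder $q(\cdot|\mathbf y)=\mathcal N(f(\mathbf y),\Sg_{\mathbf W}(\mathbf y))$ on $\R^m$ and a decoder $p(\cdot|\mathbf x)=\mathcal N(g(\mathbf x),\Sg_{\mathbf Z})$. The width $m\ge1$ is arbitrary, all maps are measurable, and $\Sg_{\mathbf Z}\succ0$ is a learned matrix. We consider two classes of encoders:
\begin{itemize}
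\item \emph{diagonal} encoders, where $\Sg_{\mathbf W}(\mathbf y)\succ0$ is diagonal and may depend on $\mathbf y$;
\item \emph{constant-covariance} encoders, where $\Sg_{\mathbf W}\succ0$ is any matrix that does not depend on $\mathbf y$.
\end{itemize}

\subsection{The Objective and Its Excess}

Let $\gamma$ denote the standard Gaussian law, or its density, in any dimension. The objective is
\begin{equation}
\cL=-\E\log p(\Y|\X)+\beta\cR+\lambda\,\E\|\Y-g(\X)\|^2,
\qquad \cR=\E\KL(q(\cdot|\Y)\,\|\,\gamma).
\end{equation}
The penalty acts on the decoder mean, in agreement with the stationarity equations of \cite{vu}. The \emph{excess} of a model is $\Delta=\cL-\inf\cL$, where the infimum is over models of the same class and width. We only consider models with $\cL<\infty$.

Unless stated otherwise, Assumption~\ref{ass} holds and $\beta>1$, $\lambda>0$ and $\bar p$ are fixed. Positive constants $c,C$ may change from line to line. They depend only on these three parameters and on the number of bins introduced below, and never on $s$ or $m$. Rotating the observations changes nothing, so we take $\Y=\V$.

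\subsection{Restoration of Information}

Let $R_j(d)$ be the rate-distortion function of $V_j$ under squared error, and put
\[
F_j(d)=\tfrac12\log(2\pi e d)+\lambda d+\beta R_j(d),
\qquad \cL^*=\sum_j\min_{d>0}F_j(d).
\]

\begin{lemma}[Optimal Value]\label{lem:value}
For both classes and every width, $\cL^*\le\inf\cL\le\cL^*+C\log s$. The upper bound is met by a model in which only one latent depends on the input.
\end{lemma}

For slopes $a_j>0$, let $G_j(a_j)=\min_d\{R_j(d)+a_jd\}$. For any channel $q$ from $\V$ to $\R^m$ with finite $\cR$, Gaussian or not, define
\[
\delta(q,g)=\cR+\sum_ja_j\E(V_j-g_j(\X))^2-\sum_jG_j(a_j).
\]
The \emph{gap} $\delta$ of the channel is the minimum over $g$, attained at $g(\X)=\E[\V|\X]$.

\begin{lemma}[Linearization]\label{lem:lin}
For every model there are slopes $a_j\in[1/2,C]$ such that $\delta\le C(\Delta+\log s)$.
\end{lemma}

\begin{theorem}[Restoration of Information]\label{thm:info}
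Suppose that
\begin{equation}\label{eq:restore}
\lambda>\frac{\beta-1}{2v_0}.
\end{equation}
Then every model satisfies $I(\X;\V)\ge cs-C(\Delta+\log s)$.
\end{theorem}

\noindent\textit{Proof Sketch.} Regressing each reconstruction error on the preceding ones splits the objective into the scalar functions $F_j$. Under \eqref{eq:restore}, none of them is close to its minimum at zero rate. Appendix~\ref{app:rd} proves the theorem and both lemmas.

\section{Metric Degeneracy Without Collapse}

\subsection{Scores and Active Latents}

As in the analytical part of \cite{vu}, scores are computed on the sampled latent $\X$.

\paragraph{SAP.} Let $S_{ij}$ be the squared correlation of $X_i$ and $V_j$. SAP is the average over $j$ of the difference between the two largest entries of column $j$. When $m=1$, the second entry is taken to be zero.

\paragraph{MIG and $I_m$.} Fix a number of bins $b\ge2$. Let $[X_i]$ be any function of $X_i$ with at most $b$ values, and let $[V_j]$ be the cell of $V_j$ among $b$ equally likely intervals. MIG is formed like SAP from the matrix $I([X_i];[V_j])/\log b$. The score $I_m$ is the maximum of $\sum_iI([X_i];\V_{P_i})$ over partitions of the factors into possibly empty sets $P_1,\dots,P_m$.

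\medskip
Write $\cS=\max\{\mathrm{SAP},\mathrm{MIG},I_m/s\}$. Define the \emph{activity} of a latent, and the number of active latents, by
\[
\alpha_i=\TV(P_{X_i\V},P_{X_i}\otimes P_{\V}),
\qquad n(\eta)=\#\{i:\alpha_i>\eta\}.
\]

\begin{lemma}[Scores Require Active Latents]\label{lem:score}
For every $\eta>0$, $\cS\le C(\sqrt\eta+n(\eta)/s)$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Suppose $\alpha_i\le\eta$. Then $S_{ij}\le\Var(\E[V_j|X_i])/v_j\le4\eta/v_0$. Also $I([X_i];\V)\le C\sqrt\eta$, because entropy on $b$ points is $\frac12$-H\"older in total variation. Every other latent satisfies $\sum_jS_{ij}\le1$, by Bessel's inequality, and $I([X_i];\V)\le\log b$. A partition has at most $s$ nonempty parts, so these estimates bound SAP and $I_m/s$. Finally, assigning each factor to its most informative latent and using independence of the factors gives $(s\log b)\,\mathrm{MIG}\le I_m$.
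\end{proof}

\subsection{The Lower Bound}

The lower bound rests on the following stable form of the finite-alphabet property.

\begin{lemma}[Nearly Discrete Reconstructions]\label{lem:alphabet}
Let the slopes lie in a fixed interval $[c,C]$. There is an integer $A\ge2$, depending only on this interval, with the following property. For every channel with gap $\delta$, the map $g(\X)=\E[\V|\X]$ has a rounding $\hat g(\X)\in[-1,1]^s$ with at most $A$ possible values in each coordinate and
\[
\E\|g(\X)-\hat g(\X)\|^2\le Cs(\delta/s)^{2/A}.
\]
\end{lemma}

\begin{theorem}[Degeneracy of All Near-Minimizers]\label{thm:main}
Fix $\beta>1$, $\lambda>0$, $\bar p$ and $b$. Consider data satisfying Assumption~\ref{ass} with $s\to\infty$, and models of either class and of arbitrary widths. If $\Delta=o(\sqrt s)$, then $n(\eta)=o(s)$ for every $\eta>0$, and
\[
\mathrm{SAP}\to0,\qquad\mathrm{MIG}\to0,\qquad I_m/s\to0.
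\]
If \eqref{eq:restore} also holds, the same models have $I(\X;\V)\ge cs$ for all large $s$.
\end{theorem}

\noindent\textit{Proof Sketch.} Draw $r$ independent replicas of $\V$ from its posterior given $\X$. By Lemma~\ref{lem:alphabet}, they reveal at most $s\log A+o(s)$ nats about $\X$, however large the fixed number $r$ is. Next, because $\Delta=o(\sqrt s)$, a negligible perturbation of the encoder makes a typical active latent nearly standard Gaussian, even conditionally on all the others. In the limit, infinitely many replicas locate such a latent up to two possible values, with positive probability. Each such latent thus contributes unbounded information as $r$ grows, so there cannot be order $s$ of them. Appendix~\ref{app:alphabet} proves Lemma~\ref{lem:alphabet}, Appendix~\ref{app:main} treats diagonal encoders, and Appendix~\ref{app:rate} proves the following stronger statement for the other class.

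\begin{theorem}[Polynomial Rate]\label{thm:rate}
Every model with a constant-covariance encoder satisfies
\[
\frac{n(\eta)}{s}\le\frac{C}{\eta^4}\Bigl(\frac{\Delta+\log s}{\sqrt s}\Bigr)^{c}
\quad\text{and}\quad
\cS\le C\Bigl(\frac{\Delta+\log s}{\sqrt s}\Bigr)^{c}
\]
for all $\eta>0$, whenever $\Delta\le\sqrt s$.
\end{theorem}

Theorem~\ref{thm:main} holds simultaneously on any fixed finite grid of pairs with $\beta>1$ and $\lambda>0$. If each model is optimized to this accuracy, no rule for selecting from the grid avoids the conclusion. This includes the Tchebycheff rule of \cite{vu}.

\section{The Price of Restoring the Scores}

\begin{theorem}[Near-Tightness]\label{thm:sharp}
Suppose that \eqref{eq:restore} holds. For all large $s$ and every $m\ge s+1$, there is a model with a constant diagonal encoder covariance such that
\[
\Delta\le C\sqrt{s\log s}\qquad\text{and}\qquad\mathrm{SAP}\ge c.
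\]
\end{theorem}

\noindent\textit{Proof Sketch.} We quantize $\V$ and send part of the index through $s$ latents, using a Gaussian channel code whose signs are correlated with the reconstruction. One further latent stores the rest. A rotation converts the correlation into a SAP gap. The full proof is in Appendix~\ref{app:sharp}.

\medskip
Under \eqref{eq:restore}, the least excess needed for a small fixed SAP score therefore lies between $\Omega(\sqrt s)$ and $O(\sqrt{s\log s})$. Three observations explain the scope of this statement.

\paragraph{Affine Maps and Gaussian Factors.}
Assume \eqref{eq:restore} and $m=s$, and set $d=(\beta-1)/(2\lambda)$. With independent standard Gaussians $N_j$, the encoder
\[
X_j=\sqrt{1-d/v_j}\;\frac{V_j-\E V_j}{\sqrt{v_j}}+\sqrt{d/v_j}\;N_j
\]
has $\mathrm{SAP}\ge1-d/v_0$, which is close to one for large $\lambda$. For Gaussian factors it attains $\cL^*$ with an affine decoder. It is then globally optimal, since the proof of $\cL\ge\cL^*$ does not use boundedness. For our bounded factors it remains optimal among affine models with constant covariance, whose objective depends only on first and second moments. So either half of the linear-Gaussian assumption is enough to hide the failure.

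\paragraph{Fixed Decoder Variance.}
If $\Sg_{\mathbf Z}=\tau\Id$ is fixed, then $\cL$ equals $\beta\delta(q,g)$ plus a constant, with all slopes equal to $(\lambda+1/(2\tau))/\beta$. The code in Appendix~\ref{app:quant} then gives $\delta\le C(\Delta+\log s)$ directly. Hence the bounds on $n(\eta)$ and $\cS$ hold for all fixed $\beta,\tau>0$ and $\lambda\ge0$, with constants also depending on $\tau$. This includes the ordinary $\beta$-VAE with squared loss.

\paragraph{Binning.}
The statement about $I_m$ needs finite resolution. Under \eqref{eq:restore}, the one-latent model of Lemma~\ref{lem:value} has unbinned $I_m=I(\X;\V)\ge cs$ for large $s$, although it separates no factors. SAP involves no binning.

\section{Conclusion}

On orthogonal mixtures of many bounded factors, a sufficiently large $\lambda$ prevents informational collapse, but accurate minimization over unrestricted networks still drives the scores to zero. A guarantee of non-degenerate scores in this setting must therefore use more than the objective, for example a restriction on the architecture or a property of the optimizer.

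The results are asymptotic in $s$, and the models that establish the optimal value use exponentially fine latent resolution. They do not contradict the experiments of \cite{vu}, which use few factors, finite networks and, for images, a Bernoulli decoder. We leave open the factor $\sqrt{\log s}$, an explicit rate for input-dependent variances, and the extension to noisy or non-orthogonal mixtures.

\begin{thebibliography}{99}\small
\bibitem{alemi} A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, K. Murphy. Fixing a broken ELBO. ICML, 2018.
\bibitem{ashikhmin} A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inf. Theory, 2004.
\bibitem{berger} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{chen} R. T. Q. Chen, X. Li, R. Grosse, D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. NeurIPS, 2018.
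\bibitem{clarke} B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inf. Theory, 1990.
\bibitem{csiszar} I. Csisz\'ar. On an extremum problem of information theory. Studia Sci. Math. Hungar., 1974.
\bibitem{dai18} B. Dai, Y. Wang, J. Aston, G. Hua, D. Wipf. Hidden talents of the variational autoencoder. arXiv:1706.05148.
\bibitem{dai19} B. Dai, D. Wipf. Diagnosing and enhancing VAE models. ICLR, 2019.
\bibitem{doutsas} D. Doutsas, B. Figliuzzi. Beyond Gaussian and Dirichlet $\beta$-VAEs: critical thresholds for the local stability of posterior collapse. arXiv:2612.25602.
\bibitem{fix} S. Fix. Rate distortion functions for squared error distortion measures. Allerton Conference, 1978.
\bibitem{gastpar} M. Gastpar, B. Rimoldi, M. Vetterli. To code, or not to code: lossy source-channel communication revisited. IEEE Trans. Inf. Theory, 2003.
\bibitem{higgins} I. Higgins et al. $\beta$-VAE: learning basic visual concepts with a constrained variational framework. ICLR, 2017.
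\bibitem{kindler} G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.
\bibitem{kochman} Y. Kochman, O. Ordentlich, Y. Polyanskiy. A lower bound on the expected distortion of joint source-channel coding. arXiv:1902.07979.
\bibitem{kumar} A. Kumar, P. Sattigeri, A. Balakrishnan. Variational inference of disentangled latent concepts from unlabeled observations. ICLR, 2018.
\bibitem{locatello} F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.
\bibitem{minero} P. Minero, S. H. Lim, Y.-H. Kim. A unified approach to hybrid coding. IEEE Trans. Inf. Theory, 2015.
\bibitem{reizinger} P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. NeurIPS, 2022.
\bibitem{rolinek} M. Rol\'inek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). CVPR, 2019.
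\bibitem{rose} K. Rose. A mapping approach to rate-distortion computation and analysis. IEEE Trans. Inf. Theory, 1994.
\bibitem{simon} M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385.
\bibitem{stuhmer} J. St\"uhmer, R. Turner, S. Nowozin. Independent subspace analysis for unsupervised learning of disentangled representations. arXiv:1909.05063.
\bibitem{vu} M. Vu, X. Wan, S. Wei. Mutual information collapse explains disentanglement failure in $\beta$-VAEs. arXiv:2602.09277.
\bibitem{wang} Z. Wang, L. Ziyin. Posterior collapse of a linear latent variable model. NeurIPS, 2022.
\bibitem{yang} E.-H. Yang, Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. IEEE Trans. Inf. Theory, 1999.
\bibitem{yu} R. Yu. A tutorial on VAEs: from Bayes' rule to lossless compression. arXiv:2006.10273.
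\bibitem{zhang} Z. Zhang, E.-H. Yang, V. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. IEEE Trans. Inf. Theory, 1997.
\bibitem{zietlow} D. Zietlow, M. Rol\'inek, G. Martius. Demystifying inductive biases for ($\beta$-)VAE based architectures. ICML, 2021.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:value} and~\ref{lem:lin} and Theorem~\ref{thm:info}}\label{app:rd}

\subsection{Standard Facts}

If $Q$ is a product law on $[-1,1]^s$, Hoeffding's lemma and the variational formula for KL give, for every law $\pi$,
\begin{equation}\label{eq:hoeff}
\|\E_\pi\V-\E_Q\V\|^2\le2\KL(\pi\|Q).
\end{equation}
The function $R_j$ is convex and nonincreasing, and it vanishes for $d\ge v_j$. For $0<d\le v_j$,
\begin{equation}\label{eq:rd}
\max\Bigl\{\frac{v_j-d}{2},\ -\log\bar p-\tfrac12\log(2\pi ed)\Bigr\}
\le R_j(d)\le\tfrac12\log\frac{v_j}{d}.
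\end{equation}
The first lower bound follows from \eqref{eq:hoeff}. The others are the Shannon lower bound and the Gaussian upper bound \cite{berger}. We also use the dual formula \cite{berger,csiszar}
\begin{equation}\label{eq:dual}
G_j(a_j)=\min_\mu\ -\E\log\int e^{-a_j(V_j-u)^2}\mu(du),
\end{equation}
where $\mu$ ranges over laws on $[-1,1]$. A minimizer $\mu_j$ exists by compactness. Note that $0\le G_j(a_j)\le a_jv_j$. In particular, $\cR\le\delta+Cs$ when the slopes are bounded.

\subsection{Lower Bound and Linearization}

Let $\mathbf M$ be the covariance of $\mathbf e=\V-\E[\V|\X]$. Let $d_j$ be the residual variance of $e_j$ after linear regression on $e_1,\dots,e_{j-1}$. Then $\det\mathbf M=\prod_jd_j$ and $d_j\le M_{jj}\le v_j$. The residual is $V_j$ minus a function of $(\X,\V_{<j})$, so
\begin{equation}\label{eq:chain}
\cR\ge I(\X;\V)=\sum_jI(V_j;\X,\V_{<j})\ge\sum_jR_j(d_j).
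\end{equation}
In particular, $d_j>0$. Optimizing the decoder gives $\cL\ge\frac12\log\det(2\pi e\mathbf M)+\lambda\tr\mathbf M+\beta\cR$. Hence
\begin{equation}\label{eq:three}
\cL-\cL^*\ge\sum_j\bigl(F_j(d_j)-\min F_j\bigr)
+\lambda\sum_j(M_{jj}-d_j)+\beta\Bigl(\cR-\sum_jR_j(d_j)\Bigr).
\end{equation}
All three terms are nonnegative, so $\cL\ge\cL^*$.

By \eqref{eq:rd}, $F_j(d)-\min F_j\ge\frac{\beta-1}{2}\log(1/d)-C$. Thus there is a constant $d_0>0$ such that $F_j(d)-\min F_j\ge c(1+R_j(d))$ for $d<d_0$. We choose the slopes as follows.
\begin{itemize}
\item If $d_j<d_0$, take $a_j=1/2$. Then $R_j(d_j)+a_jd_j-G_j(a_j)\le C(F_j(d_j)-\min F_j)$.
\item If $d_j\ge d_0$, let $-a_j$ be the left derivative of $R_j$ at $d_j$. Convexity and \eqref{eq:rd} give $1/2\le a_j\le2R_j(d_0/2)/d_0\le C$, and $R_j(d_j)+a_jd_j=G_j(a_j)$.
\end{itemize}
Since $\delta=\cR+\sum_j(a_jM_{jj}-G_j(a_j))$, inequality \eqref{eq:three} yields
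\begin{equation}\label{eq:lin}
\delta\le C(\cL-\cL^*).
\end{equation}

Now assume \eqref{eq:restore}. Put $d=(\beta-1)/(2\lambda)$ and $x_j=v_j/d\ge v_0/d>1$. The upper bound in \eqref{eq:rd} gives
\[
F_j(v_j)-\min F_j\ge\tfrac{\beta-1}{2}(x_j-1-\log x_j)\ge c_0>0.
\]
By \eqref{eq:three}, all but $C(\cL-\cL^*)$ indices satisfy $F_j(d_j)\le F_j(v_j)-c_0/2$. For these, $\frac12\log(v_j/d_j)+\lambda(v_j-d_j)\ge c_0/2$. Hence $v_j-d_j\ge c$ and $R_j(d_j)\ge c/2$. By \eqref{eq:chain},
\begin{equation}\label{eq:info}
I(\X;\V)\ge cs-C(\cL-\cL^*).
\end{equation}
The next subsection shows that $\cL-\cL^*\le\Delta+C\log s$. With \eqref{eq:lin} and \eqref{eq:info}, this proves all three statements.

\subsection{A Quantizer in One Latent}\label{app:quant}

Fix slopes in $[c,C]$. Write $D(\mathbf y,\mathbf u)=\sum_ja_j(y_j-u_j)^2$ and $\mu=\bigotimes_j\mu_j$. We first find $M$ such that independent codewords $\U^1,\dots,\U^M\sim\mu$ satisfy
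\begin{equation}\label{eq:quant}
\log M+\E\min_kD(\V,\U^k)\le\sum_jG_j(a_j)+C\log s.
\end{equation}

Condition on $\V$, and for $t\in[0,2]$ let $\Lambda(t)=-\log\int e^{-tD(\V,\mathbf u)}\mu(d\mathbf u)$. Under the tilted law $e^{\Lambda(t)-tD}\mu$, the variable $D$ is a sum of independent, uniformly bounded terms. Its mean is $\Lambda'(t)$ and its variance is $w(t)=-\Lambda''(t)$. The divergence of the tilted law from $\mu$ is
\[
r(t)=\Lambda(t)-t\Lambda'(t)=\int_0^tz\,w(z)\,dz.
\]
In each coordinate the tilts have bounded density ratios, so $cw(1)\le w(t)\le Cw(1)$.

The tilted probability of $\{|D-\Lambda'(t)|\le C\}$ is at least $c/\sqrt s$ for a large enough $C$. This follows from the Berry--Esseen theorem when $w(t)$ exceeds a large constant, and from Chebyshev's inequality otherwise. Changing measure gives
\begin{equation}\label{eq:ball}
\mu\{D\le\Lambda'(t)+C\}\ge c\,e^{-r(t)}/\sqrt s.
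\end{equation}

Let $\bar r=\E\,r(1)$ and $M=\lceil s^2e^{\bar r}\rceil$. As a function of $\V$, $r(1)$ is a sum of independent terms in $[0,C]$, so $\Var r(1)\le C\bar r$. If $\bar r>0$, we claim that some $t=t(\V)$ satisfies $r(t)\le\bar r$ and
\begin{equation}\label{eq:loss}
\bar r+\Lambda'(t)-\Lambda(1)\le C(\bar r-r(1))^2/\bar r.
\end{equation}
If $r(2)<\bar r$, take $t=1$. The left side is $\bar r-r(1)$, and this is at least $c\bar r$ because $r(2)\ge(1+c)r(1)$. So \eqref{eq:loss} holds. Otherwise choose $t$ with $r(t)=\bar r$. The left side is then $\int_1^t(z-1)w(z)\,dz\le Cw(1)(t-1)^2$. Also $|\bar r-r(1)|\ge cw(1)|t-1|$ and $\bar r\le Cw(1)$, which proves the claim. If $\bar r=0$, take $t=1$, and the left side vanishes almost surely.

By \eqref{eq:ball}, some codeword has $D\le\Lambda'(t)+C$, except with probability $e^{-cs^{3/2}}$. We always have $D\le Cs$, and $\E\Lambda(1)=\sum_jG_j(a_j)$. Averaging \eqref{eq:loss} proves \eqref{eq:quant}.

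Fix a codebook satisfying \eqref{eq:quant}, and let $k(\V)$ be the first minimizing index. Give one latent mean $k(\V)/M$ and standard deviation $1/(Ms)$, and let the others follow the prior. The rate is at most $\frac12+\log(Ms)$. Rounding recovers the index except with probability $4/s^2$, and the decoder outputs the corresponding codeword. Thus $\delta(q,g)\le C\log s$.

Finally, let $d_j^*\in[d_0,v_j]$ minimize $F_j$, and choose
\begin{equation}\label{eq:slopes}
a_j=\frac1\beta\Bigl(\lambda+\frac1{2d_j^*}\Bigr),
\qquad\Sg_{\mathbf Z}=\operatorname{diag}(d_j^*).
\end{equation}
The logarithm lies below its tangent at $d_j^*$, so $d_j^*$ also minimizes $R_j(d)+a_jd$. Substitution shows that every model with this $\Sg_{\mathbf Z}$ has
\begin{equation}\label{eq:exact}
\cL=\cL^*+\beta\,\delta(q,g).
\end{equation}
Hence $\inf\cL\le\cL^*+C\log s$. \qed

\section{Proof of Lemma~\ref{lem:alphabet}}\label{app:alphabet}

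\subsection{Decomposition of the Gap}

Define
\[
Z_j(y)=\int e^{-a_j(y-u)^2}\mu_j(du),\qquad
h_j(u)=\E\frac{e^{-a_j(V_j-u)^2}}{Z_j(V_j)}.
\]
Moving $\mu_j$ toward a point mass in \eqref{eq:dual} shows that $h_j\le1$ on $[-1,1]$. Equality holds somewhere, since $\int h_j\,d\mu_j=1$. For $\mathbf u\in[-1,1]^s$, let $Q_{\mathbf u}$ be the product law whose density with respect to $P_{\V}$ is
\[
\prod_j\frac{e^{-a_j(y_j-u_j)^2}}{Z_j(y_j)h_j(u_j)}.
\]
Let $\pi_{\mathbf x}$ be the posterior of $\V$, let $g(\mathbf x)$ be its mean, and let $q_{\X}$ be the law of $\X$. Expand $\KL(\pi_{\mathbf x}\|Q_{\mathbf u})$ for fixed $(\mathbf x,\mathbf u)$, and use $\cR=I(\X;\V)+\KL(q_{\X}\|\gamma)$. For every random vector $\U$ in $[-1,1]^s$, this gives
\begin{equation}\label{eq:id}
\KL(q_{\X}\|\gamma)+\E\KL(\pi_{\X}\|Q_{\U})+\sum_j\E\log\frac1{h_j(U_j)}
=\delta+\sum_ja_j\E(g_j(\X)-U_j)^2.
\end{equation}
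The three terms on the left are nonnegative. For $\U=g(\X)$, each is therefore at most $\delta$.

\subsection{Uniformly Finite Alphabets}

The function $H=1-h_j$ is entire. Since $Z_j\ge e^{-4a_j}$ on $[-1,1]$, we have $H(4)\ge1-e^{-5a_j}\ge c$ and $|H(z)|\le C_0$ for $|z-4|\le20$. By Jensen's formula, $H$ has at most $A$ zeros $z_l$ in $|z-4|\le10$, counted with multiplicity, for a constant $A\ge2$.

Put $H_1(z)=H(z)/\prod_l(z-z_l)$. On the circle $|z-4|=20$ the denominator has modulus at least one, so $|H_1|\le C_0$ inside it. Also $|H_1(4)|\ge c\,10^{-A}$. The function $\log(C_0/|H_1|)$ is nonnegative and harmonic in $|z-4|<10$. Harnack's inequality gives $|H_1|\ge c$ on $[-1,1]$.

Let $\mathcal A_j$ consist of the points of $[-1,1]$ nearest to the zeros $z_l$. It is nonempty and has at most $A$ elements. For $u\in[-1,1]$,
\[
\log\frac1{h_j(u)}\ge H(u)\ge c\prod_l|u-z_l|
\ge c\bigl(\operatorname{dist}(u,\mathcal A_j)/2\bigr)^A.
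\]
Round $g_j$ to a nearest point $\hat g_j$ of $\mathcal A_j$. By \eqref{eq:id}, $\sum_j\E|g_j-\hat g_j|^A\le C\delta$. Jensen's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main} for Diagonal Encoders}\label{app:main}

By Lemma~\ref{lem:score} and Theorem~\ref{thm:info}, it suffices to show that $n(\eta)=o(s)$. Take the slopes of Lemma~\ref{lem:lin}, so that $\delta=o(\sqrt s)$.

Parametrize scalar Gaussians $q_\theta$ by $\theta\in\R^2$, the mean and log standard deviation, so that $q_0=\gamma$. Given $\V$, the latents are independent with laws $q_{\theta_i(\V)}$. The triangle inequality gives $\alpha_i\le2\E\TV(q_{\theta_i(\V)},\gamma)$.

Suppose that the claim fails, and pass to a subsequence. Since $\cR\le Cs$, Markov's inequality provides constants $\eta_1,\rho>0$ and sets $T$ of $n=\lceil\eta_1s\rceil$ latents such that
\begin{equation}\label{eq:T}
\E\TV(q_{\theta_i(\V)},\gamma)\ge\eta/2,\qquad
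\E\KL(q_{\theta_i(\V)}\|\gamma)\le\rho\qquad(i\in T).
\end{equation}
Because $\KL(q_\theta\|\gamma)\to\infty$ as $|\theta|\to\infty$, the laws of these $\theta_i(\V)$ are uniformly tight.

\subsection{Making the Conditional Laws Gaussian}

Let $\gamma_K$ be $\gamma$ conditioned on $[-K,K]$, and put
\[
q^\eps_\theta=q_\theta+\eps\,\mathbf 1\{|\theta|\le K\}(\gamma_K-q_\theta).
\]
Let $\X^\eps$ be the output of the product encoder that uses $q^\eps_{\theta_i(\V)}$ for $i\in T$ and is unchanged elsewhere. The number $\chi_K=\sup_{|\theta|\le K}\chi^2(\gamma_K\|q_\theta)$ is finite. Set $\eps_1=(\delta+1)^{1/2}s^{-3/4}$. Then
\[
\delta/\eps_1=o(n),\qquad n\eps_1^2\to0.
\]
Let $K\to\infty$ so slowly that $n\eps_1^2\chi_K\to0$.

For $\eps\le\eps_1$, we have $\KL(P_{\X^\eps\V}\|P_{\X\V})\le n\eps_1^2\chi_K\to0$. If we keep the original posterior mean as decoder, Pinsker's inequality shows that the weighted squared error changes by $o(s)$. By convexity, the rate increases by at most $n\eps\KL(\gamma_K\|\gamma)=o(s)$. Thus
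\begin{equation}\label{eq:pertgap}
\text{the gap of $\X^\eps$ is $o(s)$, uniformly in $\eps\le\eps_1$.}
\end{equation}

Let $\Phi(\eps)=\KL(q_{\X^\eps}\|\gamma)$. The law of $\X^\eps$ is a mixture of $2^n$ fixed laws, each of finite divergence from $\gamma$. The weights are polynomials in $\eps$ that are positive on $(0,1)$. By dominated convergence, $\Phi$ is continuous on $[0,1]$ and can be differentiated under the integral on $(0,1)$. We have $\Phi\ge0$, and $\Phi(0)\le\delta$ by \eqref{eq:id}. The mean value theorem gives $\eps\in(0,\eps_1)$ with
\begin{equation}\label{eq:mvt}
-\Phi'(\eps)\le\delta/\eps_1=o(n).
\end{equation}
Fix this $\eps$.

Let $\kappa_i$ be the conditional law of $\theta_i(\V)$ given all coordinates of $\X^\eps$ except the $i$th. Define
\[
p_i=\int q_\theta^\eps\,\kappa_i(d\theta),\qquad
p_i^K=\int_{|\theta|\le K}q_\theta\,\kappa_i(d\theta),\qquad
b_i=\kappa_i\{|\theta|\le K\}.
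\]
Then $p_i$ is the conditional density of $X_i^\eps$ given the other coordinates. Differentiating the product encoder one coordinate at a time gives
\[
-\Phi'(\eps)=\sum_{i\in T}\E\int(p_i^K-b_i\gamma_K)\log\frac{p_i}{\gamma}.
\]
The log density of the other coordinates drops out because $p_i^K-b_i\gamma_K$ has integral zero.

Jensen's inequality gives $\int\gamma_K\log(p_i/\gamma)\le-\log\gamma([-K,K])$. Moreover, $p_i\ge(1-\eps)p_i^K$, and $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. The $i$th summand is therefore at least
\[
\E\int\Bigl(\sqrt{p_i^K}-\sqrt\gamma\Bigr)^2-\E(1-b_i)+\log(1-\eps)+\log\gamma([-K,K]).
\]
The last three terms tend to zero uniformly in $i$. Also $\|p_i-p_i^K\|_1\le2\eps+1-b_i$. With \eqref{eq:mvt} and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:flat}
\frac1n\sum_{i\in T}\E\|p_i-\gamma\|_1\to0.
\end{equation}

\subsection{Replicas Reveal Bounded Information}

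Given $\X^\eps$, draw $\V^1,\dots,\V^r$ independently from its posterior, with $r$ fixed. Let $\hat g$ be the rounding that Lemma~\ref{lem:alphabet} provides for the perturbed channel. It takes at most $A^s$ values. Conditioning on it, and using \eqref{eq:id} and \eqref{eq:pertgap}, gives
\begin{equation}\label{eq:replica}
I(\X^\eps;\V^1,\dots,\V^r)\le s\log A+r\,\E\KL(\pi_{\X^\eps}\|Q_{\hat g})
=s\log A+o(s).
\end{equation}

Choose $i$ uniformly from $T$. Let $\nu_r^{(s)}$ be the law of $(X_i^\eps,\theta_i(\V^1),\dots,\theta_i(\V^r))$. Let $\tilde\nu_r^{(s)}$ be the law obtained by replacing the first entry with a fresh draw from $q^\eps_{\theta_i(\V^1)}$. The coordinates of $\X^\eps$ are independent given $\V^1$. Superadditivity of KL against a product law, followed by data processing, gives
\[
I(\X^\eps;\V^2,\dots,\V^r\,|\,\V^1)
\ge\sum_{i\in T}I(X_i^\eps;\V^2,\dots,\V^r\,|\,\V^1)
\ge n\KL(\nu_r^{(s)}\|\tilde\nu_r^{(s)}).
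\]
The left side is at most that of \eqref{eq:replica}. Hence, for every $r$,
\begin{equation}\label{eq:bounded}
\limsup_s\KL(\nu_r^{(s)}\|\tilde\nu_r^{(s)})\le(\log A)/\eta_1.
\end{equation}

\subsection{Passing to the Limit}

Write $\kappa^{(s)}$ for the random measure $\kappa_i$ with $i$ uniform in $T$. Its mean is the law of $\theta_i(\V)$, and these means are tight. So the laws of $\kappa^{(s)}$ are tight. By passing to a subsequence and using Skorokhod's representation, we may assume that $\kappa^{(s)}\to\kappa$ weakly, almost surely.

The map $\theta\mapsto q_\theta$ is bounded and continuous into $L^1(\R)$, and $\|q_\theta^\eps-q_\theta\|_1\le2\eps$. Thus, for continuous $\psi$ with $|\psi|\le1$,
\[
p_s^\psi:=\int\psi(\theta)q_\theta^\eps\,\kappa^{(s)}(d\theta)
\longrightarrow\int\psi(\theta)q_\theta\,\kappa(d\theta)\quad\text{in }L^1(\R).
\]
Put $L_\theta=q_\theta/\gamma$. By \eqref{eq:flat}, almost surely $\int L_\theta(x)\kappa(d\theta)=1$ for almost every $x$. Fatou's lemma then gives
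\begin{equation}\label{eq:fatou}
\int L_\theta(x)\,\kappa(d\theta)\le1\quad\text{for every }x.
\end{equation}

Define a law $\nu_\infty$ for $(\xi,\theta^1,\theta^2,\dots)$ as follows. Draw $\kappa$ and, independently, $\xi\sim\gamma$. Then draw the $\theta^l$ independently from
\[
\Pi(d\theta)=L_\theta(\xi)\,\kappa(d\theta).
\]
Define $\tilde\nu_\infty$ by replacing $\xi$ with a fresh draw from $q_{\theta^1}$. Let $\nu_r,\tilde\nu_r$ be the marginals on $(\xi,\theta^1,\dots,\theta^r)$.

For continuous test functions bounded by one, Bayes' rule gives
\[
\int\psi_0(x)\prod_{l=1}^r\psi_l(\theta^l)\,d\nu_r^{(s)}
=\E\int\psi_0\;p_s^1\prod_{l=1}^r\frac{p_s^{\psi_l}}{p_s^1}\,dx.
\]
The map $(z,z_1,\dots,z_r)\mapsto z\prod_l(z_l/z)$ is Lipschitz on the cone $\{|z_l|\le z\}$. The $L^1$ convergence above therefore implies $\nu_r^{(s)}\to\nu_r$ weakly. Continuity of $q_\theta$ gives $\tilde\nu_r^{(s)}\to\tilde\nu_r$ as well. By lower semicontinuity of KL and \eqref{eq:bounded},
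\[
\KL(\nu_\infty\|\tilde\nu_\infty)=\sup_r\KL(\nu_r\|\tilde\nu_r)<\infty.
\]
In particular, $\nu_\infty\ll\tilde\nu_\infty$.

\subsection{The Replicas Locate the Latent}

Under both laws, $\Pi$ is a measurable function of $(\theta^l)_{l\ge1}$, namely the limit of the empirical measures. Define
\[
\mathcal X(\Pi)=\Bigl\{x:\ \int\frac{L_\theta(x')}{L_\theta(x)}\,\Pi(d\theta)\le1
\text{ for all }x'\in\R\Bigr\}.
\]
By Fatou's lemma it suffices to check rational $x'$, so membership is measurable. By \eqref{eq:fatou}, $\xi\in\mathcal X(\Pi)$ almost surely under $\nu_\infty$.

If $x,x'\in\mathcal X(\Pi)$, the ratio $z_\theta=L_\theta(x')/L_\theta(x)$ satisfies $\int(z_\theta+1/z_\theta)\,d\Pi\le2$. Hence $z_\theta=1$ almost everywhere, and by continuity on the whole support of $\Pi$. For $\theta\ne0$, $\log L_\theta$ is a nonconstant polynomial of degree at most two. So $\mathcal X(\Pi)$ has at most two elements whenever $\Pi(\{0\})<1$.

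Consider the event $\{\Pi(\{0\})<1,\ \xi\in\mathcal X(\Pi)\}$. Under $\tilde\nu_\infty$ it has probability zero, because $\xi$ has a density given the $\theta^l$. Under $\nu_\infty$ its probability is at least
\[
\Pr(\theta^1\ne0)\ge\E\TV(q_{\theta^1},\gamma)\ge\eta/2,
\]
by \eqref{eq:T} and weak convergence. This contradicts $\nu_\infty\ll\tilde\nu_\infty$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Take the slopes of Lemma~\ref{lem:lin}, so that $\delta\le C\sqrt s$. Let $g$ be the posterior mean, and put
\[
\hat\delta=\delta+\E\|g-\hat g\|^2\le Cs(\delta/s)^{2/A}.
\]

We first center and whiten $\X$, and rotate it to make the noise covariance diagonal. This preserves the posteriors. It does not increase $\KL(q_{\X}\|\gamma)$, because the Gaussian with matching moments is the closest one. So the new gap is at most $\delta$. With coordinatewise products, we now have
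\[
\X=f(\V)+\sigma\N,\qquad\N\sim\gamma,\qquad\E X_i^2=1.
\]
Put $k_i=1-\sigma_i^2\in[0,1)$. Then $\sum_ik_i\le\sum_i\log\sigma_i^{-2}=2\cR\le Cs$. Define
\[
\Psi=\sum_i\E\Var(N_i|\X),\qquad
\Omega=\E\bigl\|g(\X)-\E[g(\X)|\V]\bigr\|^2.
\]

\subsection{The Encoder Noise Is Nearly Decodable}

We show that $\Psi\le C\hat\delta$. Draw two posterior replicas $\V^1,\V^2$, and let $\N^l=\sigma^{-1}(\X-f(\V^l))$. Take $\U=\E[g(\X)|\V^1]$ in \eqref{eq:id}. Since $Q_{\U}$ depends only on $\V^1$,
\[
I(\X;\V^2|\V^1)\le\E\KL(\pi_{\X}\|Q_{\U})\le\delta+C\Omega.
\]
For any law $\nu$, we have $\KL(\nu\|q)+\KL(\nu\|q')\ge-2\log\int\sqrt{qq'}$. Apply this to the law of $\X$ given both replicas, with $q=q(\cdot|\V^1)$ and $q'=q(\cdot|\V^2)$. By symmetry,
\[
2I(\X;\V^2|\V^1)\ge\tfrac14\E\|\N^1-\N^2\|^2=\Psi/2.
\]
Therefore
\begin{equation}\label{eq:psi}
\Psi\le C(\delta+\Omega).
\end{equation}

With an independent $\N'\sim\gamma$, set $\X_t=f(\V)+\sigma(\N\cos t+\N'\sin t)$. Given $\V$, this process is stationary and reversible. Let $t=\pi/(2\ell)$ for an integer $\ell\ge1$. Given $\X_0$, observing $\X_t$ is equivalent to observing $\N'-\N\tan(t/2)$. Comparing with a unit-covariance Gaussian centered at its conditional mean gives
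\[
I(\V;\X_t|\X_0)\le\tfrac12\tan^2(t/2)\,\Psi\le\Psi/(2\ell^2).
\]
Let $\mathbf h=\E[\V|\X_0,\X_t]$. Its best predictor from $\X_0$ is $g(\X_0)$. So \eqref{eq:hoeff}, the chain rule and \eqref{eq:id} give
\[
\E\|\mathbf h-g(\X_0)\|^2\le\E\bigl\|\mathbf h-\E_{Q_{g(\X_0)}}\V\bigr\|^2
\le2\bigl(I(\V;\X_t|\X_0)+\delta\bigr).
\]
By reversibility the same bound holds with $g(\X_t)$ in place of $g(\X_0)$. Hence
\[
\E\|\hat g(\X_0)-\hat g(\X_t)\|^2\le C(\Psi/\ell^2+\hat\delta).
\]

A sequence $u_0,\dots,u_\ell$ in a set of at most $A$ reals satisfies $(u_\ell-u_0)^2\le A\sum_l(u_l-u_{l-1})^2$. Indeed, erasing loops leaves fewer than $A$ of its steps, and Cauchy--Schwarz applies. Use this for each coordinate of $\hat g(\X_{lt})$, $0\le l\le\ell$. Since $\X_0$ and $\X_{\pi/2}$ are independent given $\V$,
\[
2\Omega=\E\|g(\X_0)-g(\X_{\pi/2})\|^2\le C(\Psi/\ell+\ell\hat\delta).
\]
Insert this in \eqref{eq:psi} and take $\ell$ to be a large constant. As $\Psi\le m$ is finite, we obtain $\Psi\le C\hat\delta$.

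\subsection{Decodable Noise Conflicts with the Prior}

Let $\varphi=\log(q_{\X}/\gamma)$, $\zeta_i=\sigma_iX_i-N_i$ and $\bar\zeta_i=\E[\zeta_i|\X]$. Differentiating the Gaussian mixture gives $\bar\zeta_i=\sigma_i\partial_i\varphi(\X)$. Direct calculation gives $\E\zeta_i^2=k_i$ and $\E X_i\zeta_i=0$. Thus $J_i=\E\bar\zeta_i^2$ satisfies
\[
J_i=k_i-\E\Var(N_i|\X),\qquad
J_i=-\E[\bar\zeta_iN_i]=-\E[\tilde\varphi\,(N_i^2-1)],
\]
where $\tilde\varphi=\varphi(\X)-\E[\varphi(\X)|\V]$. The last step is Gaussian integration by parts given $\V$.

The Gaussian Poincar\'e inequality gives $\|\tilde\varphi\|_2^2\le\sum_iJ_i\le Cs$. We have $\E\varphi(\X)\le\delta$, and the negative part of $\varphi(\X)$ has mean at most $1/e$. So $\|\tilde\varphi\|_1\le2(\delta+1)$. Put $\Theta=\sum_ik_i^2$. Expanding the fourth moment gives $\|\sum_ik_i(N_i^2-1)\|_4\le C\sqrt\Theta$. By H\"older's inequality,
\[
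\Theta-\Psi\le\sum_ik_iJ_i
\le C\|\tilde\varphi\|_1^{1/2}\|\tilde\varphi\|_2^{1/2}\sqrt\Theta
\le C(\delta+1)^{1/2}s^{1/4}\sqrt\Theta.
\]
Consequently,
\begin{equation}\label{eq:theta}
\Theta\le C\bigl((\delta+1)\sqrt s+\hat\delta\bigr).
\end{equation}

\subsection{Return to the Original Coordinates}

Let $\X$ and $f$ again denote the original latent and encoder mean, and let $\Sg_{\X}=\Cov\X$. We have
\[
\delta\ge\KL(q_{\X}\|\gamma)\ge\tfrac12\sum_i(x_i-1-\log x_i),
\]
whether the $x_i$ are the eigenvalues of $\Sg_{\X}$ or its diagonal entries. The first choice gives $\tr(\Sg_{\X}-2\Id)_+\le C\delta$, and hence
\begin{equation}\label{eq:trace}
\tr(\mathbf H\Sg_{\X})\le2\tr\mathbf H+C\delta\qquad(0\preceq\mathbf H\preceq\Id).
\end{equation}
The second shows that at most $C\delta$ coordinates have variance below $1/2$.

We can write $\Cov f(\V)=\Sg_{\X}^{1/2}\mathbf K\Sg_{\X}^{1/2}$, where $\mathbf K$ is symmetric with eigenvalues $k_i$. Put $u_i=\Var f_i(\V)/\Var X_i\le1$. Cauchy--Schwarz gives
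\[
u_i^2\le(\Sg_{\X}^{1/2}\mathbf K^2\Sg_{\X}^{1/2})_{ii}/\Var X_i.
\]
Thus $\sum_iu_i^2\le4\Theta+C\delta$, by \eqref{eq:trace} with $\mathbf H=\mathbf K^2$. Since $I(X_i;\V)\le-\frac12\log(1-u_i)$, Pinsker's inequality and $\alpha_i\le1$ give $\alpha_i^2\le2u_i$. By \eqref{eq:theta},
\[
\frac{n(\eta)}s\le\frac{C\omega}{\eta^4},\qquad
\omega=\Bigl(\frac{\Delta+\log s}{\sqrt s}\Bigr)^{2/A}.
\]
Lemma~\ref{lem:score} with $\eta=\omega^{2/9}$ gives $\cS\le C\omega^{1/9}$. This proves Theorem~\ref{thm:rate} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{A Channel Code Correlated with the Factors}

Use the slopes and decoder covariance \eqref{eq:slopes}, and the random codebook of \eqref{eq:quant}. Applying \eqref{eq:info} to the one-latent model shows that $\log M\ge cs$ for large $s$. Write $\U=\U^{k(\V)}$. Combine \eqref{eq:quant} with $G_j(a_j)\le a_jv_j$ and $\E(V_j-U_j)^2\ge v_j-2\Cov(U_j,V_j)$. This gives
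\begin{equation}\label{eq:corr}
\sum_ja_j\E[U_j(V_j-\E V_j)]\ge cs,
\end{equation}
where the expectation includes the codebook.

Choose a constant $p\in(0,1/2]$ such that $r_p=-\frac12\log(1-p)$ satisfies $sr_p\le\log M$. Put
\[
\tau=sr_p-C_1\sqrt{s\log s},\qquad J=\lceil sMe^{-\tau}\rceil,
\]
where $C_1$ is a large constant. Attach to codeword $k$ an independent uniform label in $\{1,\dots,J\}$ and a signal $\B^k$ with entries
\[
B_j^k=\sqrt p\,|\xi_j^k|\,\epsilon_j^k.
\]
The $\xi_j^k$ are standard Gaussians, independent of one another and of everything else. Given the codebook, the $\epsilon_j^k$ are independent signs with means $(U_j^k-\E U_j^k)/2$. Each $\B^k$ has law $\mathcal N(0,p\Id)$. Moreover, $\|\B^{k(\V)}\|^2/p$ has law $\chi_s^2$, because the selection does not involve the $\xi_j^k$.

The first $s$ latents are $\X=\B^{k(\V)}+\sqrt{1-p}\,\N$. One more latent stores the label as in Appendix~\ref{app:quant}, with $J$ in place of $M$. The rest follow the prior. The expected rate is at most
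\[
sr_p+\tfrac12+\log(Js)\le\log M+C\sqrt{s\log s}.
\]

Let $\imath(\mathbf b,\mathbf x)$ be the log density ratio of $\mathcal N(\mathbf b,(1-p)\Id)$ to $\gamma$ at $\mathbf x$. The decoder recovers the label by rounding. If exactly one $k$ has that label and $\imath(\B^k,\X)>\tau$, it outputs $\U^k$. Otherwise it outputs zero. There are three sources of error.
\begin{itemize}
\item The label is misread with probability at most $4/s^2$.
\item For the selected codeword, $\imath=sr_p+(\|\X\|^2-\|\N\|^2)/2$. By rotation invariance of $\N$, both squared norms have law $\chi_s^2$. So $\imath\le\tau$ has probability at most $1/s$ when $C_1$ is large.
\item On $\{k(\V)\ne k\}$, the encoder output equals the output obtained after deleting codeword $k$. The latter is independent of $\B^k$ and its label. Since $\E e^{\imath(\B^k,\mathbf x)}=1$ for every $\mathbf x$, Markov's inequality and a union bound show that a wrong codeword passes with probability at most $Me^{-\tau}/J\le1/s$.
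\end{itemize}
Errors add at most $C$ to the expected weighted distortion. By \eqref{eq:quant}, $\E\,\delta(q,g)\le C\sqrt{s\log s}$.

For a fixed code, let $\Xi=\sum_ja_j\Cov(X_j,V_j)$. By \eqref{eq:corr} and the choice of signs, $\E\,\Xi\ge cs$. Cauchy--Schwarz gives $\E\,\Xi^2\le Cs\,\E\|\B^{k(\V)}\|^2\le Cs^2$. Hence $\Xi\ge cs/2$ with probability bounded away from zero. Since $\delta(q,g)\ge0$, Markov's inequality provides one code with both
\[
\Xi\ge cs,\qquad\delta\le\delta(q,g)\le C\sqrt{s\log s}.
\]
Fix it. By \eqref{eq:exact}, its excess is at most $C\sqrt{s\log s}$.

\subsection{Rotating the Correlation into a Gap}

Continue to write $\X$ for the first $s$ latents. Inequality \eqref{eq:trace} applies to this block, since taking a marginal cannot increase KL. Put $\mathbf z_j=\Cov(\X,V_j)/\sqrt{v_j}$. Bessel's inequality gives $\sum_j\mathbf z_j\mathbf z_j^\top\preceq\Sg_{\X}$, so $\sum_j\|\mathbf z_j\|^2\le Cs$. On the other hand, $\sum_j\|\mathbf z_j\|\ge c\,\Xi\ge cs$. Thus, for a constant $c_1>0$, at least $c_1s$ of these vectors have $\|\mathbf z_j\|^2\ge c_1$. Call them long.

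Select long vectors one at a time, requiring that at most one tenth of the squared norm of each lie in the span of its predecessors. Suppose that this stops after $r$ steps, and let $\mathbf H$ project onto the final span. Every long vector then has $\|\mathbf H\mathbf z_j\|^2\ge c_1/10$. By \eqref{eq:trace}, $c_1^2s/10\le2r+C\delta$. So $r\ge cs$ for large $s$.

Rotate the block so that its first $r$ axes are the Gram--Schmidt basis of the selected vectors, and compensate in the decoder. The objective and the isotropic noise covariance are unchanged. Every coordinate of the block has variance at least $1-p\ge1/2$. By \eqref{eq:trace}, all but $C\delta$ have variance at most $3$.

Let $\mathbf z_j$ be the $l$th selected vector, and suppose that $\Var X_l\le3$. Then $S_{lj}\ge0.3\|\mathbf z_j\|^2$, while $S_{ij}\le0.2\|\mathbf z_j\|^2$ for every other $i$ in the block. By Bessel's inequality, the label latent has $S_{ij}>0.2c_1$ for at most $5/c_1$ factors. Therefore
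\[
\mathrm{SAP}\ge\frac{r-C\delta-5/c_1}{s}\cdot\frac{c_1}{10}\ge c
\]
for all large $s$. \qed

\end{document}
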